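# When Are Motion Primitives Exactly Optimal? A Dubins-Type Theorem for Systems with Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Planning and Model Predictive Control (MPC) with motion primitives optimize over short sequences of simple motions. We ask when this restriction costs nothing. We consider real-analytic systems and stage costs on $\mathbb R^k\times G$ that are invariant under a connected Lie group $G$, with controls in the convex hull of a library of $M$ values and without state constraints. The answer depends on the number $d$ of degrees of freedom left after symmetry reduction, which is $k$ plus half the maximal dimension of a coadjoint orbit. If $d\le1$, every trajectory of duration $T$ can be replaced by $O(M^c(1+T))$ pieces, each a library arc or a trim, with the same end points, duration and cost. The bound is uniform while the $\mathbb R^k$-component stays in a compact set. If $d\ge2$, there is a controllable example in which every control with $S$ constant pieces loses at least a multiple of $S^{-4}$. We prove this converse for all $G$ if $k\ge1$. For $k=0$ we prove it for groups of Euclidean motions, non-solvable groups and two-generated nilpotent groups. As an application, we complete any finite library of the mobile robot so that MPC with finitely many trims per prediction is optimal, in closed loop, for the completed library.

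## 1 Introduction

In Model Predictive Control (MPC) with motion primitives, each Optimal Control Problem (OCP) is solved over sequences of at most $S$ elementary motions. The most important of these motions are the trims, which move along a one-parameter subgroup of a symmetry group [12]. Flaßkamp, Ober-Blöbaum and Worthmann [11] analyzed such a scheme for the mobile robot and proved its convergence. They left open how the quantization affects closed-loop performance. The first question is whether a finite $S$ has to cost anything at all.

For some systems it does not. The shortest paths of Dubins [9] and of Reeds and Shepp [18] consist of a few circular arcs and lines. Furtuna and Balkcom [13, 14] extended this to minimum-time motions of a planar rigid body with an arbitrary finite or polyhedral set of velocities. Uniform bounds on the number of optimal arcs are also known for the $\ell^\infty$ Heisenberg, Grushin and Martinet structures [6] and for the $\ell^\infty$ Cartan group [4]. Local bounds hold for analytic single-input planar systems [22] and for nondegenerate two-input driftless systems in dimension three [20]. The general question of such bounds is raised in [6]. On the other hand, polyhedral problems can chatter [16], and shortest paths of bounded curvature in space may contain helicoidal arcs [23]. For finite libraries of spatial rigid motions, approximate methods are used [24]. To our knowledge, no structural criterion separating the two behaviors has been given.

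We show that symmetry reduction provides such a criterion, namely the number $d$ of degrees of freedom of the reduced Hamiltonian system. For analytic invariant problems without state constraints, we prove two main results.

* If $d\le1$, boundedly many library arcs and trims reproduce the end points, duration and cost of every trajectory, and the bound is polynomial in the size of the library (Theorem 9). The trims may use mixtures of library values. No controllability, normality or genericity is assumed, and the state dimension is arbitrary.
* If $d\ge2$, there are problems for which no finite number of primitives is optimal (Theorem 12). When the group acts transitively, we need it to be a group of Euclidean motions, non-solvable, or nilpotent with two generators. The remaining solvable groups are not classified here.

In particular, a Dubins-type theorem holds for all libraries on $SE(2)$, $SO(3)$ and $SE(2)\times\mathbb R$, and it fails on $SE(3)$ and $SE(2)\times SE(2)$.

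The proof of the first result does not enumerate extremals. We regularize the OCP, bound the oscillation of the regularized minimizers uniformly, and pass to the limit. Several ingredients are borrowed. Rescaling time along a trajectory is used in [11], and its second variation is a continuous form of the condition of Agrachev and Gamkrelidze [1]. Subanalytic finiteness is used to bound switchings in [22]. The reduction to boundary points of the reachable set is classical and appears, e.g., in [3]. Sachkov [19] organized the extremals of two-step nilpotent groups by the dimension of coadjoint orbits.

Section 2 fixes the setting. Section 3 treats the case $d\le1$ and Section 4 the case $d\ge2$. Section 5 draws the consequences for MPC. The Lie-algebraic part of the converse is in the Appendix.

## 2 Invariant Systems, Libraries, and Plans

Let $G$ be a connected Lie group with Lie algebra $\mathfrak g$. It acts on $P=\mathbb R^k\times G$, $k\ge0$, by left multiplication on the second factor. We write $x=(q,g)$ and call $q$ the *shape*. An invariant vector field has the form $X(q,g)=(a(q),g\,\xi(q))$ with $\xi(q)\in\mathfrak g$, abbreviated $X=(a,\xi)$. We consider the dynamics and stage cost

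$$\dot x=f_u(x):=X_0(x)+\sum_{j=1}^m u_jX_j(x),\qquad \ell(q,u)=\ell_0(q)+\sum_{j=1}^m u_j\ell_j(q),\tag{1}$$

where the $X_j$ are invariant and all data are real-analytic.

**Definition 1 (Library and Plan).** A *library* is a set $\mathbb U=\{u^{(1)},\dots,u^{(M)}\}\subset[-1,1]^m$. A control is *admissible* if it is measurable with values in $U:=\operatorname{conv}\mathbb U$. A *trim* is a trajectory of the form $(q,g\exp(t\xi))$ generated by a constant admissible control. A *plan with $S$ pieces* is an admissible control that is constant on each of $S$ consecutive intervals and, on each of them, takes a value in $\mathbb U$ or generates a trim.

Admissible controls describe all limits of fast switching within the library. For $k=0$, every constant control generates a trim.

**Remark 2.** Any $M$ invariant analytic vector fields with invariant analytic stage costs can be written as (1), with the unit vectors of $\mathbb R^M$ as library. If the dynamics are affine but the cost is a bounded nonlinear function of $u$, it suffices to append the rescaled cost of $u^{(i)}$ to $u^{(i)}$ as one more coordinate.

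For a target $x^\star$, we study the problem

$$V(x^0)=\inf\Big\{\int_0^T\ell(q(t),u(t))\,dt:\ T\ge0,\ u\text{ admissible},\ x(0)=x^0,\ x(T)=x^\star\Big\}.\tag{OCP}$$

**Definition 3 (Reduced Degrees of Freedom).** For $\mu\in\mathfrak g^*$, let $B_\mu(\xi,\eta)=\mu[\xi,\eta]$. The rank of $B_\mu$ is the dimension of the coadjoint orbit through $\mu$. We set

$$d:=k+\tfrac12\max_{\mu\in\mathfrak g^*}\operatorname{rank}B_\mu .$$

All $B_\mu$ have rank at most two if the center of $\mathfrak g$ has codimension at most three, or if $\mathfrak g$ has an abelian subalgebra of codimension one; see [5] for a classification. This covers all three-dimensional groups, their products with abelian groups, the Engel and Cartan groups, and the groups of the two-input chained forms of any length.

**Example 4 (Mobile Robot).** The system $\dot x_1=u_1\cos x_3$, $\dot x_2=u_1\sin x_3$, $\dot x_3=u_2$ is invariant on $P=G=SE(2)$, so $d=1$. Two robots with a joint library have $d=2$, as does a kinematic rigid body in space.

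## 3 Exactness of Motion Primitives for One Degree of Freedom

In this section $d\le1$. Thus one of two cases occurs:

* **(I)** $k=0$ and $\operatorname{rank}B_\mu\le2$ for all $\mu$.
* **(II)** $k=1$ and $G$ is abelian.

We append elapsed time and accumulated cost to the state, which replaces $G$ by $G\times\mathbb R^2$. This preserves $d$, the form (1), and trims. Two trajectories with the same end points now have the same duration and cost. Let $n$ be the dimension of the enlarged state space, and fix an inner product on $\mathfrak g$.

### 3.1 The Reduced Adjoint System

A covector $p=(\pi,\mu)$ at $x=(q,g)$ acts on invariant fields by $\langle p,X\rangle=\pi a(q)+\mu(\xi(q))$. Put $B_p(X,Y)=\langle p,[X,Y](x)\rangle$. Let $F_t$ be the flow of a control $u$, and let $p(t)$ solve the adjoint equation along a trajectory. Then

$$\frac{d}{dt}\langle p(t),X\rangle=B_{p(t)}(f_{u(t)},X)=B_{p(0)}(F_t^*f_{u(t)},F_t^*X).\tag{2}$$

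The pullbacks are invariant fields, defined for shapes near $q(0)$.

The *reduced state* is $z=\mu$ in case (I). In case (II), $\mu$ is constant and we put $z=(q,\pi)$. Given $u$, the reduced state obeys a closed differential equation. We write $\|X\|_q=|X(q)|+|X'(q)|$, where the derivative with respect to $q$ is absent in case (I).

**Lemma 5.** *Let $B_p\ne0$. There are a number $\beta\ne0$, a linear map $w$ from invariant fields to $\mathbb R^2$, and invariant fields $E_1,E_2$, affine in the shape, such that*

$$B_p(X,Y)=\beta\det(wX,wY),\qquad wE_j=e_j,\qquad |wX|\le\|X\|_q,\qquad\|E_j\|_q=1 .$$

*In case (I), the elements of $\ker B_p$ commute. In case (II), $B_p\neq0$ whenever $p\ne0$, and $f_u\in\ker B_p$ is then equivalent to $\dot q=\dot\pi=0$.*

*Proof.* In case (I), let $E_1,E_2$ be an orthonormal basis of $(\ker B_\mu)^\perp$, and let $w$ give the coordinates along them. Take $\xi,\eta\in\ker B_\mu$ and $\nu\in\mathfrak g^*$. The Pfaffian of $B_{\mu+s\nu}$ on $(\xi,\eta,E_1,E_2)$ equals $s\beta\,\nu[\xi,\eta]+O(s^2)$. It vanishes identically, so $[\xi,\eta]=0$. This is a special case of [10].

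In case (II), $[X,\tilde X]=a\tilde X'-\tilde aX'$. Take

$$\beta=|p|,\qquad wX=\big(a(q),\langle p,X'(q)\rangle/|p|\big),\qquad E_1=(1,0),\qquad E_2(\tilde q)=(\tilde q-q)\,p/|p|,$$

where $p$ is identified with a vector. The last claim follows from $wf_u=(\dot q,-\dot\pi/|p|)$. ∎

### 3.2 A Regularized OCP

Fix a compact set $K\subset\mathbb R^k$ and a bounded open convex set $K_1\supset K$. Choose $T_0>0$ such that all trajectories that start in $K\times G$ and have controls in $[-1,1]^m$ exist on $[0,T_0]$ and keep their shape in $K_1$. We will decrease $T_0$ twice. The constants $T_0$ and $C$ depend only on (1) and $K$, and exponents $c$ depend only on $m$. None of them depends on the library.

By invariance, let $x^0=(q^0,e)$ with $q^0\in K$. For $T\le T_0$ and any smooth $\Phi:P\to[0,\infty)$, consider the problem

$$\text{minimize}\quad\Phi(x(T))+\frac12\int_0^T|u(t)|^2\,dt\quad\text{over admissible }u,\quad x(0)=x^0 .\tag{3}$$

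A minimizer exists by weak compactness and convexity. Since the end point is free, the maximum principle gives an adjoint with $p(T)=-d\Phi(x(T))$ and

$$u(t)=\Pi_U\,h(z(t)),\qquad h=(h_1,\dots,h_m),\quad h_j=\langle p,X_j\rangle,$$

where $\Pi_U$ is the Euclidean projection onto $U$. Hence $u$ is continuous, and $z$ solves an autonomous, locally Lipschitz equation.

If $p=0$, or if $\dot z$ vanishes at some time, then $u$ is constant. By (2) and Lemma 5, a nonconstant minimizer therefore satisfies

$$\dot z(t)\neq0\quad\text{and}\quad f_{u(t)}\notin\ker B_{p(t)}\qquad\text{for all }t\in[0,T].\tag{4}$$

**Proposition 6 (Few Returns).** *If $T_0$ is small enough, the reduced state of a nonconstant minimizer of (3) takes each value at most $4(n+2)$ times.*

*Proof.* We first derive a second-order condition. Let $\rho\in L^\infty(0,T)$ have mean zero. For small $s$, the solution $x_s$ of $\dot x=(1+s\rho)f_u(x)$ is a time change of an admissible trajectory of duration $T$. Its running cost $\frac12\int(1+s\rho)|u|^2dt$ is affine in $s$.

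Put $Y_t=F_t^*f_{u(t)}$ and $\Psi=\Phi\circ F_T$, so that $d\Psi(x^0)=-p(0)$. Then $x_s(t)=F_t(y(t))$, where $\dot y=s\rho(t)Y_t(y)$. The coefficient of $s^2$ in $\Phi(x_s(T))$ is

$$\iint_{t<t'}\rho(t)\rho(t')\,(Y_tY_{t'}\Psi)(x^0)\,dt\,dt'=\tfrac12(\bar Y\bar Y\Psi)(x^0)-\tfrac12Q(\rho),$$

where $\bar Y=\int\rho(t)Y_t\,dt$ and

$$Q(\rho)=\iint_{t<t'}\rho(t)\rho(t')\,B_{p(0)}(Y_t,Y_{t'})\,dt\,dt' .$$

By optimality, $Q(\rho)\le0$ whenever $\int\rho\,dt=0$ and $\bar Y(x^0)=0$. These are $n+1$ linear conditions. So $Q$ is not positive definite on any subspace of dimension $n+2$.

Now suppose that $z$ takes one value $L+1$ times, where $L=4(n+2)$. Apply Lemma 5 to $p(0)$. The $C^1$ functions $\langle p(t),E_j\rangle$ depend only on $z(t)$. Let $j(i)=1$ for odd $i$ and $j(i)=2$ for even $i$. Rolle's theorem gives $0<t_1<\dots<t_L<T$ such that $\langle p(t),E_{j(i)}\rangle$ is critical at $t_i$. By (2) and (4),

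$$wY_{t_i}=\lambda_iv_i,\qquad \lambda_i\ne0,\qquad v_i:=wF_{t_i}^*E_{j(i)},\qquad|v_i-e_{j(i)}|\le CT_0 .$$

The last estimate follows from $\frac d{dt}F_t^*E_j=F_t^*[f_u,E_j]$ and the normalizations in Lemma 5. In particular, it is independent of $p(0)$.

Let $\sigma=\operatorname{sign}\beta$. Consider the vectors $\tau\in\mathbb R^L$ whose consecutive blocks of four entries have the form $b_l\,(1,\sigma,-1,-\sigma)$, $l=1,\dots,n+2$. On this space, put

$$R(\tau)=\sigma\sum_{i<i'}\tau_i\tau_{i'}\det(v_i,v_{i'}).$$

If $v_i=e_{j(i)}$ for all $i$, then $\sum\tau_iv_i=0$ on each block, and $R(\tau)=2\sum b_l^2$. Hence $R$ is positive definite once $CT_0$ is below a threshold that depends only on $n$.

For $\rho=\sum_i\tau_i(\lambda_i\varepsilon)^{-1}\mathbf 1_{[t_i,t_i+\varepsilon]}$, continuity of $wY_t$ gives $Q(\rho)\to|\beta|R(\tau)$ as $\varepsilon\to0$. So for small $\varepsilon$, the form $Q$ is positive definite on a space of dimension $n+2$, which is a contradiction. ∎

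Write $U=\{u\in\operatorname{aff}U:\varphi_i(u)\ge0\text{ for all }i\}$, with one affine function $\varphi_i$ per facet. The polytope $U$ has at most $(M+1)^{m+1}$ faces.

We use the uniform finiteness theorem for globally subanalytic sets [8]. Suppose a family of sets is defined by polynomial equations and inequalities in the variables, the parameters, and finitely many analytic functions restricted to compact boxes. Then the number of connected components of its members is bounded independently of the parameters.

**Proposition 7 (Bounded Oscillation).** *If $T_0$ is small enough, every state reachable from $x^0$ in time $T\le T_0$ is reached by an admissible control with the following property: up to finitely many points, $[0,T]$ is a union of at most $CM^c$ open intervals, on each of which all functions $\varphi_i(u(t))$ are monotone.*

*Proof.* We first prove the property for a nonconstant minimizer of (3).

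*Step 1: planar coordinates.* In case (II), put $s=z\in D:=K_1\times\mathbb R$.

In case (I), apply Lemma 5 to $\mu(0)$ and put

$$g_s=\exp(s_1E_1+s_2E_2),\qquad z(s)=\mu(0)\circ\operatorname{Ad}_{g_s},\qquad L_s=(d_sg_s)\,g_s^{-1}:\mathbb R^2\to\mathfrak g .$$

Since $wL_0$ is the identity, $\|(wL_s)^{-1}\|\le2$ on a disc $D$ around $0$ whose radius is independent of $\mu(0)$. For $v\in\mathbb R^2$ and $X\in\mathfrak g$, we have

$$\big(d_sz\cdot v\big)(X)=\beta\det\big(wL_sv,\ w\operatorname{Ad}_{g_s}X\big).\tag{5}$$

Let $s(t)$ solve $\dot s=(wL_s)^{-1}w\operatorname{Ad}_{g_s}f_{u(t)}$ with $s(0)=0$. Its speed is at most $C$, so it stays in $D$ if $T_0$ is small. By (5), $z(s(t))$ solves (2), and so it is the reduced state.

In both cases, $h_0=\langle p,X_0\rangle$ and $h$ are analytic functions on $D$. Put

$$H=h_0+\max_{u\in U}\big(u\cdot h-\tfrac12|u|^2\big).$$

This function is $C^1$, with $\nabla H=\nabla h_0+\sum_j(\Pi_Uh)_j\nabla h_j$. By (5) in case (I), and by Hamilton's equations in case (II), we have $\dot s=\gamma(s)\nabla H(s)^\perp$ with a continuous, nowhere vanishing factor $\gamma$. Hence $H$ has a constant value $H^*$ along the trajectory, and $\nabla H\ne0$ there by (4).

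*Step 2: counting.* For each nonempty face $F$ of $U$, including $U$ itself, let $\Pi_F$ be the orthogonal projection onto $\operatorname{aff}F$. Define the analytic function

$$H_F=h_0+\Pi_Fh\cdot h-\tfrac12|\Pi_Fh|^2 .$$

Call $F$ *active* at $s$ if $\Pi_Fh(s)=\Pi_Uh(s)$. In that case $H_F=H$ and $\nabla H_F=\nabla H$ at $s$. At least one face is active, namely the one containing $\Pi_Uh(s)$ in its relative interior.

Let $\mathcal X$ consist of the following analytic functions, for all $F,i,j$:

$$\varphi_i(\Pi_Fh),\qquad(h-\Pi_Fh)\cdot(u^{(j)}-\Pi_Fh),\qquad\det\big(\nabla H_F,\nabla(\varphi_i(\Pi_Fh))\big).$$

The signs of the first two kinds decide whether $F$ is active. While $F$ stays active, the sign of the third kind determines that of $\frac d{dt}\varphi_i(u(t))$.

Call $t$ an *event* if $s(t)$ is an isolated point of one of the sets

$$\{s\in D:\ H_F(s)=H^*,\ \chi(s)=0\},\qquad F\text{ a face},\ \chi\in\mathcal X .$$

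These sets belong to three fixed families of the type described above. The parameters are $\mu(0)$, $H^*$, $u^{(j)}$, the coefficients of the affine maps, and, in case (I), the unit vectors $E_1,E_2$. So each set has at most $C$ isolated points. By Proposition 6, there are at most $CM^c$ events.

Let $t$ not be an event, and suppose $\chi(s(t))=0$ for some $\chi\in\mathcal X$. For each face $F$ active at $s(t)$, the set $\{H_F=H^*\}$ is a regular analytic curve near $s(t)$. The zero of $\chi$ on this curve is not isolated, so $\chi$ vanishes on it near $s(t)$. Faces that are inactive at $s(t)$ remain inactive nearby. Hence the trajectory lies locally in the union of these curves, and $\chi(s(\cdot))$ vanishes near $t$.

It follows that all signs are constant between consecutive events. Thus all $\varphi_i(u(t))$ are monotone there.

*Step 3: the limit.* Let $x^1$ be reachable in time $T$, and let $\Phi_1\ge0$ be smooth and vanish only at $x^1$. Let $u_l$ minimize (3) for $\Phi=l\Phi_1$. Then $\Phi_1(x_l(T))\le mT/(2l)$.

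Along a subsequence, the at most $CM^c$ break points converge. By Helly's selection theorem, we may assume that each $\varphi_i(u_l)$ converges pointwise to a monotone function on each limiting open interval. The $\varphi_i$ together define an injective affine map on $\operatorname{aff}U$. So $u_l$ converges almost everywhere to an admissible control with the required property, and this control reaches $x^1$. ∎

### 3.3 Singular Arcs and the Number of Primitives

Let $\mathcal L$ be the Lie algebra generated by the fields $f_v$, $v\in U$.

**Proposition 8 (Singular Arcs Are Trims).** *Let $u$ be admissible on a compact interval $I$, with trajectory $x$ and adjoint $p$. Suppose that, for all $t\in I$, the covector $p(t)$ annihilates every $f_v$, $v\in U$, but does not annihilate $\mathcal L(x(t))$. Then the mean value of $u$ over $I$ generates a trim with the same end points.*

*Proof.* Suppose that $\Omega=\{t\in I:f_{u(t)}\notin\ker B_{p(t)}\}$ has positive measure. Let $\mathcal A$ be the space of all $X\in\mathcal L$ with $\langle p(t),X\rangle=0$ almost everywhere on $\Omega$. It contains all $f_v$.

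The derivative of a Lipschitz function vanishes almost everywhere on its zero set. For $X,Y\in\mathcal A$, equation (2) therefore gives

$$B_{p(t)}(f_{u(t)},X)=B_{p(t)}(f_{u(t)},Y)=0\quad\text{for almost all }t\in\Omega .$$

By Lemma 5, applied to $p(t)$, both $wX$ and $wY$ are multiples of $wf_{u(t)}\ne0$. Hence $B_{p(t)}(X,Y)=0$, that is, $[X,Y]\in\mathcal A$. So $\mathcal A=\mathcal L$. As $\mathcal L$ has a countable spanning set, some $p(t)$ annihilates it, contrary to the assumption.

Thus $f_{u(t)}\in\ker B_{p(t)}$ almost everywhere. In case (II), Lemma 5 shows that the shape is constant, and $G$ is abelian. In case (I), $\mu$ is constant by (2). Moreover $B_\mu\ne0$, since otherwise $\mu$ would annihilate $\mathcal L$. By Lemma 5, the velocities $f_{u(t)}$ commute. In both cases the displacement in $G$ is the exponential of the integrated velocity, which is affine in $u$. ∎

**Theorem 9 (Exactness).** *Let $d\le1$, and let $K\subset\mathbb R^k$ be compact. There are $C$, depending only on (1) and $K$, and $c$, depending only on $m$, with the following property. For every library of $M$ elements and every admissible trajectory on $[0,T]$ with shape in $K$, there is a plan with at most*

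$$CM^c(1+T)$$

*pieces that has the same initial state, final state, duration and cost.*

*Proof.* By subdividing $[0,T]$, it suffices to prove the following for $j=0,\dots,m$. For every compact $K$ there is $T^{(j)}(K)>0$ such that $CM^c$ pieces suffice whenever $\dim U\le j$, $q(0)\in K$ and $T\le T^{(j)}(K)$.

For $j=0$ this is trivial. For the induction step, let $T^{(j)}(K)=\min\{T_0,T^{(j-1)}(\overline{K_1})\}$, and let $x^0,x^1$ be the end points of the given trajectory.

By Nagano's theorem [2, Ch. 5], the orbit $\mathcal O$ of the analytic fields $f_v$ through $x^0$ is an immersed submanifold with $T_x\mathcal O=\mathcal L(x)$. Admissible flows preserve $\mathcal O$.

Among the admissible controls from $x^0$ to $x^1$, choose one that equals $u^{(1)}$ on a longest final interval $[T-\tau,T]$. It exists by weak compactness. If $\tau=T$, we are done. Otherwise, put $y=x(T-\tau)$.

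The point $y$ is not interior, relative to $\mathcal O$, to the set of states reachable from $x^0$. Indeed, otherwise we could flow backwards from $y$ along $f_{u^{(1)}}$ for a small time $\varepsilon$ and arrive at a reachable state. Since time is a coordinate, that state is reached at time $T-\tau-\varepsilon$. This contradicts the maximality of $\tau$.

Now steer $x^0$ to $y$ by a control $u$ as in Proposition 7. Refine its partition so that on each open interval every $\varphi_i(u(t))$ is either identically zero or positive. There are still at most $CM^c$ intervals.

On an interval where some $\varphi_i(u)$ vanishes, $u$ takes values in a facet $F=\operatorname{conv}(\mathbb U\cap F)$. The induction hypothesis replaces this part by at most $CM^c$ pieces.

Consider an interval where all $\varphi_i(u)$ are positive, and let $I$ be a compact subinterval. By monotonicity, they are bounded away from zero on $I$. Perturb the dynamics on $I$ to

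$$\dot x=(1+\rho(t))\,f_{u(t)+v(t)}(x),$$

where $v(t)$ is parallel to $\operatorname{aff}U$. If $\rho$ and $v$ are small in $L^\infty$, this is a time change of an admissible trajectory. The end point is a $C^1$ function of $(\rho,v)$ with values in $\mathcal O$. Since $y$ is not an interior point, its derivative at zero is not onto $T_y\mathcal O$.

Choose a covector at $y$ that annihilates the range of this derivative but not $T_y\mathcal O$, and transport it by the adjoint equation. Then

$$\int_I\big\langle p(t),\ \rho f_u+f_{u+v}-f_u\big\rangle\,dt=0\quad\text{for all }\rho,v,$$

and no $p(t)$ annihilates $T_{x(t)}\mathcal O$. So Proposition 8 applies on $I$. Letting $I$ exhaust the interval, we find that the whole interval can be replaced by one trim.

Together with the final arc, this gives a plan with at most $CM^c$ pieces, for new constants $C$ and $c$. ∎

**Remark 10.** The bound must grow with $M$. On the Heisenberg group with a polygonal norm, shortest paths to central elements use every vertex of the polygon [7].

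Theorem 9 also answers the questions of [6] on arcs and spheres for every left-invariant polyhedral sub-Finsler metric on a group of type (I). Any two points are joined by a shortest path with $O(1+\text{distance})$ arcs. Closed balls are analytic images of compact semialgebraic sets, and so they are subanalytic.

## 4 Loss of Exactness for Two Degrees of Freedom

We return to the original state space $P$ and denote the accumulated cost by $y$. With two degrees of freedom, an optimal singular arc need not have constant control. Its local optimality is proved below by a classical field-of-extremals argument, cf. [17].

**Proposition 11.** *Let $A,Y$ be invariant analytic fields that are linearly independent at $x^0$. Let $\ell_A(q)$ be analytic and $\ell_Y$ constant, with $\ell_A>|\ell_Y|$. Put $\hat A=A+\ell_A\partial_y$, $\hat Y=Y+\ell_Y\partial_y$ and $Z=[\hat A,\hat Y]$. Suppose that a covector $\hat p=(p,-1)$ at $(x^0,0)$ satisfies*

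$$\hat p\hat A=\hat p\hat Y=\hat pZ=\hat p[\hat A,Z]=0,\qquad\hat p[\hat Y,[\hat Y,\hat A]]<0,\qquad\hat p[\hat A,[\hat A,Z]]\ne0 .\tag{6}$$

*Then there are a controllable system (1) with a library and positive stage cost, a target $x^\star$, and $c_0>0$ such that (OCP) has a solution, while every admissible control from $x^0$ to $x^\star$ with at most $S$ constant pieces costs at least $V(x^0)+c_0S^{-4}$.*

*Proof.* We use Remark 2. The library consists of $A\pm Y$ with costs $\ell_A\pm\ell_Y$, and of the fields $\pm W_i$ with a constant cost greater than $\max_i|\langle p,W_i\rangle|$. Here the $W_i$ form a basis of $\mathbb R^k\times\mathfrak g$, so the system is controllable. For $u\in U$, let $\theta(u)$ be the total weight of the fields $\pm W_i$, and put $\hat f_u=f_u+\ell(\cdot,u)\partial_y$.

*Step 1: a calibration.* Choose local coordinates $(\zeta,r)$ with $\hat Y=\partial_r$. Then $\hat p=(\lambda^0,0)$. Let $\mathcal H(\zeta,\lambda,r)=\lambda\cdot\hat A^\zeta(\zeta,r)$, where $\hat A^\zeta$ is the $\zeta$-component of $\hat A$. By (6), at the base point we have $\mathcal H=\mathcal H_r=0$ and $\mathcal H_{rr}<0$.

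So $\mathcal H$ has a smooth local maximizer $r^*(\zeta,\lambda)$, with maximal value $\mathcal K(\zeta,\lambda)$. At the base point, $\mathcal K_\lambda=\hat A^\zeta\ne0$. The method of characteristics gives a smooth local solution $\Theta(\zeta)$ of $\mathcal K(\zeta,d\Theta)=0$ whose differential at the base point is $\lambda^0$. Consequently, with $r^*=r^*(\zeta,d\Theta)$,

$$\hat Y\Theta=0,\qquad\hat A\Theta=-b\,(r-r^*)^2$$

for a smooth function $b>0$.

Put $\psi=Z\Theta=-\hat Y\hat A\Theta$. Near the base point, $\psi$ is a positive multiple of $r-r^*$. Thus $\hat Y\psi>0$, and $\hat A\Theta=-\tilde b\psi^2$ with $\tilde b>0$. Moreover,

$$\hat A\psi=[\hat A,Z]\Theta+Z\hat A\Theta=[\hat A,Z]\Theta+b_1\psi$$

with $b_1$ smooth. Differentiate once more along $\hat A$, and use that $\hat A\Theta$ vanishes to second order where $\psi=0$. At the base point we obtain

$$\psi=\hat A\psi=0,\qquad\hat A\hat A\psi=\hat p[\hat A,[\hat A,Z]]\ne0 .\tag{7}$$

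If $\theta(u)=0$, then $\hat f_u=\hat A+v\hat Y$, and $\hat f_u\psi$ vanishes at the base point only for $v=0$. Also, $\Theta$ strictly decreases there along the fields $\pm W_i$ with their costs. By (7) and compactness of $U$, there are $c_1>0$ and a small product neighborhood $\mathcal N$ of $(x^0,0)$ on which, for all $u\in U$,

$$\hat f_u\Theta\le-c_1(\psi^2+\theta(u)),\qquad\theta(u)+|\hat f_u\psi|+|\hat f_u\hat f_u\psi|\ge2c_1,\qquad-2\le\partial_y\Theta\le-\tfrac12 .\tag{8}$$

*Step 2: the optimal arc.* The feedback $v=-\hat A\psi/\hat Y\psi$ is admissible near the base point. It generates an arc on which $\psi=0$ and $\Theta$ is constant.

Since the stage cost is positive, we can choose $J_0>0$ such that all trajectories from $x^0$ with cost below $2J_0$ stay in $\mathcal N$ and have duration at most $\Delta_0$. Here $\Delta_0\le1$ is a small constant specified in Step 3. Let $x^\star\ne x^0$ be a point of the arc that is reached at cost $J^\star<J_0$.

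For any admissible control from $x^0$ to $x^\star$ with cost $J<2J_0$, the first inequality in (8) gives

$$\Theta(x^\star,J^\star)-\Theta(x^\star,J)\ge c_1\int(\psi^2+\theta)\,dt .$$

By the third inequality in (8), it follows that

$$J-J^\star\ge\frac{c_1}2\int(\psi^2+\theta)\,dt.\tag{9}$$

In particular, $V(x^0)=J^\star$.

*Step 3: the loss.* Consider a constant piece of length $\Delta\le\Delta_0$. If $\theta\ge c_1$, it contributes at least $c_1\Delta$ to the integral in (9).

Otherwise, $|\dot\psi|+|\ddot\psi|\ge c_1$ at its start. By equivalence of norms on quadratic polynomials, the second-order Taylor polynomial of $\psi$ has $L^2(0,\Delta)$-norm at least $c_2\Delta^{5/2}$. The remainder has norm $O(\Delta^{7/2})$, uniformly on $\mathcal N\times U$. So if $\Delta_0$ is small, every piece contributes at least $c_3\Delta^5$.

Since $x^\star\ne x^0$, the total duration is at least some $T_1>0$. By convexity, $\sum\Delta^5\ge T_1^5S^{-4}$. Controls with $J\ge2J_0$ lose at least $J_0$. ∎

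We call $G$ a *group of Euclidean motions* if $\mathfrak g$ embeds in $\mathfrak{se}(N)$ for some $N$.

**Theorem 12 (Dichotomy).** *Let $k\ge1$ and $G$ be any connected Lie group. Alternatively, let $k=0$ and $G$ be a group of Euclidean motions, or non-solvable, or nilpotent with a Lie algebra generated by two elements. Then the following are equivalent.*

1. *$d\le1$.*
2. *For every system (1) and library with positive stage cost, (OCP) has an optimal plan whenever it has a solution.*
3. *The same holds with "piecewise constant control" in place of "plan".*

*If $d\ge2$, the conclusion of Proposition 11 holds.*

*Proof.* Theorem 9 gives 1 ⇒ 2, and 2 ⇒ 3 is trivial. For $d\ge2$, we verify the hypotheses of Proposition 11 at $x^0=(0,e)$.

If $k\ge2$, take $A=\partial_{q_1}$, $Y=\partial_{q_2}$, $\ell_A=1+(q_2-q_1^2)^2$, $\ell_Y=0$ and $p=dq_1$. Then

$$Z=-2(q_2-q_1^2)\partial_y,\quad[\hat A,Z]=4q_1\partial_y,\quad[\hat A,[\hat A,Z]]=4\partial_y,\quad[\hat Y,[\hat Y,\hat A]]=2\partial_y,$$

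and (6) holds.

If $k=1$, then $G$ is not abelian. Choose noncommuting $\xi,\eta\in\mathfrak g$ and $\mu$ with $\mu(\xi)=1$ and $\mu[\xi,\eta]\neq0$. After subtracting a multiple of $\xi$ from $\eta$ and rescaling, $\mu(\eta)=0$ and $\mu[\xi,\eta]=1$. Take

$$A=(1,\xi+q\eta),\quad Y=(1,0),\quad\ell_A=\exp(q^2/2+\kappa q^3/6),\quad\ell_Y=0,\quad p=(0,\mu).$$

Then $Z=-\eta-\ell_A'\partial_y$, $[\hat A,Z]=-[\xi,\eta]-\ell_A''\partial_y$ and $[\hat Y,[\hat Y,\hat A]]=\ell_A''\partial_y$. Finally, $\hat p[\hat A,[\hat A,Z]]=\kappa-\mu[\xi,[\xi,\eta]]$, which is nonzero for suitable $\kappa$.

The case $k=0$ follows from Lemma 17 and Proposition 18 in the Appendix. ∎

**Remark 13.** For $k=0$, some restriction on $G$ is necessary. Two-step nilpotent groups, such as the five-dimensional Heisenberg group with $d=2$, satisfy statement 2. This goes back to Stoll [21]. There, the logarithm of the end point of a sequence of library arcs is affine in the durations of any one library element. Carathéodory's theorem bounds the number of occurrences of each element, and compactness extends the bound to all admissible controls.

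## 5 Model Predictive Control with Exact Plans

### 5.1 Closed-Loop Performance

We use the scheme with terminal constraint and free final time from [11].

**Algorithm 14.** Let $\delta>0$ and $S$ be given, and set $\hat x=x^0$.

1. Among the plans with at most $S$ pieces from $\hat x$ to $x^\star$, compute one of least cost. Denote its duration by $T^\star$.
2. Apply it for the time $\min\{\delta,T^\star\}$ and update $\hat x$.
3. Stop if $\hat x=x^\star$. Otherwise return to Step 1.

**Corollary 15.** *(a) Let $d\le1$, $\ell\ge\ell_{\min}>0$ on $\mathbb R^k\times U$, and $V(x^0)<\infty$. Put $\bar T=(V(x^0)+1)/\ell_{\min}$. If $k=1$, assume that admissible trajectories from $x^0$ keep their shape in a compact set $K$ up to time $\bar T$. If $S\ge CM^c(1+\bar T)$, then for every $\delta>0$ Algorithm 14 is well defined and reaches $x^\star$ in finite time with closed-loop cost exactly $V(x^0)$.*

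*(b) For the problem of Proposition 11 and $\delta\le1$, every closed-loop trajectory that reaches $x^\star$ costs at least $V(x^0)+c_0'(\delta/S)^4$, with $c_0'>0$ independent of $\delta$ and $S$.*

*Proof.* (a) Minimizing sequences eventually have duration at most $\bar T$, so (OCP) has a solution by Filippov's theorem. By Theorem 9, Step 1 returns a plan that is optimal among all admissible controls. Its remainder after Step 2 is again a plan with at most $S$ pieces, and it is optimal by Bellman's principle. By induction, $V$ decreases in each step by exactly the cost incurred. Each full step costs at least $\delta\ell_{\min}$, so the algorithm terminates.

(b) If the closed-loop cost is below $2J_0$, the duration is at most one. The control then has at most $2S/\delta$ constant pieces, and Proposition 11 applies. Otherwise the loss is at least $J_0$. ∎

### 5.2 Completing a Library for the Mobile Robot

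For the robot of Example 4, only finitely many mixtures are needed. Let the stage cost be a positive convex function of $u\in\mathbb R^2$, such as $c_1\|u\|_R^2+c_2\|u\|+c_3$ with $c_1,c_2\ge0$ and $c_3>0$. Let $\mathbb U$ be a library of $M$ elements in a fixed box.

For every pair in $\mathbb U$ with turning rates of opposite sign, add its convex combination with turning rate zero. The resulting library $\mathbb U^+$ has at most $M+M^2/4$ elements. For minimum time, such a finite completion is known from [13].

**Corollary 16.** *Let $x^\star$ be reachable from $x^0$, and let $V^+(x^0)$ be the infimal cost over all measurable controls with values in $\mathbb U^+$. It is attained by a sequence of at most $CM^c(1+V^+(x^0))$ trims from $\mathbb U^+$, where $C$ and $c$ do not depend on $\mathbb U$ or $x^0$. If $S$ is at least this number, Algorithm 14 restricted to trims from $\mathbb U^+$ has closed-loop cost $V^+(x^0)$.*

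*Proof.* Append the costs to $\mathbb U^+$ as in Remark 2. The resulting (OCP) has a solution with cost at most $V^+(x^0)$, and hence with duration at most $CV^+(x^0)$. Apply Theorem 9 to it.

The pieces with values outside the library come from Proposition 8. Their velocities are limits of elements of spaces $\ker B_\mu$ with $B_\mu\ne0$. Such a $\mu$ does not vanish on the translations of the plane, so every element of $\ker B_\mu$ has turning rate zero.

A mixture with turning rate zero is a convex combination of straight library elements and of straight mixtures of two elements. This holds because the vertices of a hyperplane section of a simplex lie on its edges. Each such two-element mixture has the velocity of an element of $\mathbb U^+$, and by convexity that element is not more expensive. Straight motions commute, so they can be executed one after another. This multiplies the number of pieces by at most $|\mathbb U^+|$ and does not increase the cost.

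The closed-loop statement follows as in Corollary 15. ∎

The library used in the parking experiments of [11] consists of $(0,0)$, $(\frac32,0)$, $(-\frac14,\pm1)$ and $(0,1)$. It is completed by the two backward trims $(-\frac14,0)$ and $(-\frac18,0)$.

## 6 Conclusions

For analytic invariant problems with a finite library and no state constraints, finitely many motion primitives are exactly optimal whenever symmetry reduction leaves at most one degree of freedom. For groups of Euclidean motions, which describe the symmetries of vehicles and rigid bodies, this condition is also necessary for exactness to hold for all problems. With one degree of freedom and sufficiently large $S$, the closed-loop cost depends only on the library and not on the sampling period.

Two questions remain open. Our constants come from a finiteness theorem and are not explicit, and we do not know whether the true growth in $M$ is linear. For $k=0$, the solvable groups outside the classes of Theorem 12 have yet to be classified.

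## Appendix

### A Lie Algebras with Curved Pairs

For $X,Y\in\mathfrak g$, put $Z=[X,Y]$ and $\mathfrak d=\operatorname{span}\{Z,[X,Z],[Y,Z]\}$. Let $\mathfrak h$ be the subalgebra generated by $X,Y$, and let $\mathfrak h'=[\mathfrak h,\mathfrak h]$. For $\mu\in Z^\perp$, set

$$a_1=\mu[X,Z],\qquad a_2=\mu[Y,Z],\qquad A_\mu=a_2X-a_1Y .$$

The Jacobi identity gives $[X,[Y,Z]]=[Y,[X,Z]]$, so

$$N(\mu):=\mu[A_\mu,[A_\mu,Z]]=a_2^2\,\mu[X,[X,Z]]-2a_1a_2\,\mu[X,[Y,Z]]+a_1^2\,\mu[Y,[Y,Z]].\tag{10}$$

We call the pair $(X,Y)$ *curved* if $\dim\mathfrak d=3$, if $X$ and $Y$ do not both lie in $\mathfrak d$, and if $N\not\equiv0$ on $Z^\perp$.

**Lemma 17.** *(a) If $\mathfrak g$ has a curved pair, the hypotheses of Proposition 11 can be satisfied with $k=0$.*

*(b) If $\dim\mathfrak d=3$ and $\dim\mathfrak h'\ge4$, the pair is curved.*

*Proof.* (a) If $X\notin\mathfrak d$, we can prescribe $a_1=0$ and $a_2=\mu(X)=1$. If $Y\notin\mathfrak d$, we can prescribe $a_2=0$ and $a_1=-\mu(Y)=1$. Hence $\mu(A_\mu)>0$ on a nonempty open subset of $Z^\perp$. Choose $\mu$ in this subset with $N(\mu)\ne0$.

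Put $A=A_\mu$, $\tilde Y=\varepsilon(a_1X+a_2Y)$ and $\kappa=\varepsilon(a_1^2+a_2^2)>0$. Then $[A,\tilde Y]=\kappa Z$, and

$$\mu[A,Z]=0,\qquad\mu[\tilde Y,[\tilde Y,A]]=-\kappa^2,\qquad\mu[A,[A,Z]]\ne0 .$$

So (6) holds for the fields $A,\tilde Y$ with $p=\mu$, $\ell_A=\mu(A)$ and $\ell_Y=\mu(\tilde Y)$. For small $\varepsilon$, also $\ell_A>|\ell_Y|$.

(b) The space $\mathfrak d$ is not invariant under both $\operatorname{ad}X$ and $\operatorname{ad}Y$, since it would then equal $\mathfrak h'$. The vectors $X,Y,Z$ are independent, since otherwise $\dim\mathfrak h\le2$. If $X,Y\in\mathfrak d$, then $\mathfrak d=\operatorname{span}\{X,Y,Z\}$ would be invariant, so this is excluded.

By non-invariance, some $\nu\in\mathfrak d^\perp$ is nonzero on one of the three brackets in (10). Then $N(\mu+\nu)-N(\mu)$ is a nonzero quadratic form in $(a_1,a_2)$, and $(a_1,a_2)$ ranges over $\mathbb R^2$. Hence $N\not\equiv0$. ∎

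**Proposition 18.** *Let $\mathfrak g$ be non-solvable, or a subalgebra of a Euclidean motion algebra, or nilpotent and generated by two elements. If $\mathfrak g$ has no curved pair, then $\operatorname{rank}B_\mu\le2$ for all $\mu$.*

*Proof.* **Non-solvable algebras.** Such a $\mathfrak g$ contains $\mathfrak{sl}(2,\mathbb R)$ or $\mathfrak{so}(3)$. So $\dim\mathfrak d=3$ holds for one pair, and hence for a dense set of pairs. The condition $\dim\mathfrak h'\ge4$ is open. By Lemma 17(b),

$$\dim\mathfrak h'\le3\quad\text{for every subalgebra }\mathfrak h\text{ generated by two elements}.\tag{11}$$

This property passes to subalgebras and quotients.

Let $\mathfrak g=\mathfrak s\ltimes\mathfrak r$ be a Levi decomposition. Every real semisimple Lie algebra is generated by two elements [15]. Thus $\dim\mathfrak s=3$ by (11). Let $X,Y$ generate $\mathfrak s$.

Suppose $[\mathfrak s,\mathfrak r]\ne0$. By complete reducibility, applied along the derived series of $\mathfrak r$, some subquotient of $\mathfrak g$ has the form $\mathfrak s\ltimes W$, with $W$ an abelian ideal that is a nontrivial irreducible module. For $v_1,v_2\in W$, the elements $X+v_1$ and $Y+v_2$ generate either $\mathfrak s\ltimes W$ or a complement of $W$. By Whitehead's lemma, the second case requires $(v_1,v_2)=([X,v],[Y,v])$ for some $v\in W$. These pairs form a proper subspace of $W\times W$. So $\mathfrak s\ltimes W$ is generated by two elements. It is perfect and has dimension at least five, which contradicts (11).

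Hence $\mathfrak g=\mathfrak s\oplus\mathfrak r$. For $v_1,v_2\in\mathfrak r$, let $\mathfrak h$ be generated by $X+v_1$ and $Y+v_2$. Its derived series stabilizes at $\mathfrak s$, so $\mathfrak h'\supset\mathfrak s\oplus\mathbb R[v_1,v_2]$. By (11), $\mathfrak r$ is abelian. The center of $\mathfrak g$ therefore has codimension three.

**Solvable algebras of Euclidean motions.** The rotation parts form a solvable algebra of skew-symmetric matrices, so they commute. Hence $\mathfrak g'=[\mathfrak g,\mathfrak g]$ consists of translations orthogonal to their common kernel. It splits into invariant planes $W_j\cong\mathbb C$, on which $\operatorname{ad}\xi$ acts as multiplication by $i\alpha_j(\xi)$, with $0\neq\alpha_j\in\mathfrak g^*$. We may assume $\mathfrak g'\ne0$.

Suppose $\alpha_1$ and $\alpha_2$ are independent. Choose $X,Y$ with $\alpha_1(X)=\alpha_2(Y)=1$ and $\alpha_1(Y)=\alpha_2(X)=0$. After adding an element of $W_2$ to $X$ and one of $W_1$ to $Y$, the components $z_1\in W_1$ and $z_2\in W_2$ of $Z$ are both nonzero. The projections of $Z$, $[X,Z]$, $[Y,Z]$ and $[X,[X,Z]]$ to $W_1\oplus W_2$ are

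$$(z_1,z_2),\qquad(iz_1,0),\qquad(0,iz_2),\qquad(-z_1,0).$$

They are independent, so the pair is curved by Lemma 17(b), contrary to the assumption.

Thus all $\alpha_j$ are multiples of $\alpha_1$, and $\ker\alpha_1$ commutes with $\mathfrak g'$. Choose $\xi$ with $\alpha_1(\xi)=1$. For $X,Y\in\ker\alpha_1$,

$$[\xi,[X,Y]]=[[\xi,X],Y]+[X,[\xi,Y]]=0 .$$

Since $\operatorname{ad}\xi$ is injective on $\mathfrak g'$, the hyperplane $\ker\alpha_1$ is abelian.

**Nilpotent algebras with two generators.** Let $\mathfrak g^2=\mathfrak g'$ and $\mathfrak g^{j+1}=[\mathfrak g,\mathfrak g^j]$. If $\mathfrak g^3=0$, then $\dim\mathfrak g\le3$ and we are done. So assume $\mathfrak g^3\ne0$.

Suppose first that a generating pair has $\dim\mathfrak d=3$. As $X\notin\mathfrak g'\supset\mathfrak d$, we must have $N\equiv0$. Setting $a_1=0$ in (10) shows that $\operatorname{ad}X$ preserves the plane spanned by $Z$ and $[X,Z]$. By nilpotency, $[X,[X,Z]]=0$. In the same way, $[Y,[Y,Z]]=0$. Now (10) gives $[X,[Y,Z]]\in\mathbb RZ$, so this bracket also vanishes. Hence $\dim\mathfrak g=5$, and $[X,Z]$ and $[Y,Z]$ are central. The center thus has codimension at most three.

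Otherwise $\dim\mathfrak d\le2$ for every generating pair. By nilpotency, the span of every generating pair then contains some $Y'\ne0$ with $[Y',Z]=0$. Put

$$\mathfrak n=\{\xi\in\mathfrak g:[\xi,\mathfrak g']\subset\mathfrak g^4\}.$$

This space contains $\mathfrak g'$ and every such $Y'$. It is proper because $\mathfrak g^3\ne\mathfrak g^4$. So it is a hyperplane.

Fix $X\notin\mathfrak n$ and put $D=\operatorname{ad}X$. For $Y\in\mathfrak n\setminus\mathfrak g'$, the pair $(X,Y)$ generates $\mathfrak g$, and $Y'$ is a multiple of $Y$. Thus $[Y,DY]=0$, and by continuity this holds on all of $\mathfrak n$. Polarization gives $[Y_1,DY_2]=[DY_1,Y_2]$ on $\mathfrak n$. Consequently,

$$[D^iY,D^jY]=[Y,D^{i+j}Y]=[D^jY,D^iY],$$

so all these brackets vanish. For $Y\in\mathfrak n\setminus\mathfrak g'$, the vectors $D^jY$, $j\ge0$, together with $X$ span $\mathfrak g$. They therefore span an abelian hyperplane. ∎
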